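# Optimal and Data-Dependent Rates for Likelihood-Based Learning of Restricted Markov Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to absolute constants, how many ballots maximum likelihood needs to learn the restricted Markov tree of Doucette and Cohen. Ballots are independent top orders from a tree of order $1\le k\le m-2$ on $m$ candidates, with arbitrary positive weights. A voter's decision to stop depends only on what has been ranked so far, and every ranking is reported in full with probability at least $\gamma>0$. With $d=m!/(m-k-1)!-1$, we show that $O((d+\ln(1/\alpha))/(\gamma\epsilon^2))$ ballots suffice for every approximate likelihood maximizer to be within Hellinger distance $\epsilon$ of the ranking distribution, with probability $1-\alpha$. For small $\epsilon$ and $\alpha$, no method does better in the worst case. A polynomial-time variant replaces $d$ by the number of branchings in the observed ballots, which is at most $2d$ and can be far smaller. We also strengthen the original guarantee for individual parameters, and show that a penalized likelihood attains the worst-case rate without knowing $k$.

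## 1. INTRODUCTION

A group that decides by voting must often work with ballots that rank only some of the candidates. One remedy is to learn a distribution over rankings and use it to complete the ballots. Doucette and Cohen [5] proposed the *restricted Markov tree* for this purpose. In their model, a voter's next candidate depends on the previous $k$, with the probabilities renormalized over the candidates that remain.

Their main result, Theorem 1 of [5], concerns the weight $\theta_{S,c}$ of a candidate $c$ after a sequence $S$. It attains relative error $\epsilon$ from roughly $\ln(m/\alpha)/(\epsilon^2\pi)$ complete rankings, where $\pi$ is the probability that a ranking *begins* with $S,c$. (This is the form its proof supports. The printed formula omits the accuracy factor and does not invert the prefix probabilities.) A sequence may be common within rankings yet arbitrarily rare at their start, so this gives no data requirement that is valid for all trees.

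In this work we make the following improvements, assuming that ballots are drawn independently from the model.

- **Maximum likelihood is optimal.** Its squared Hellinger error from $N$ ballots is $O((d+\ln(1/\alpha))/(\gamma N))$, with no logarithmic loss and no bound on the weights (Theorem 1). A lower bound matches this in the worst case (Theorem 3).
- **Only observed branchings need to be paid for.** A pruned estimator replaces $d$ by a count that can be read from the data (Theorem 2).
- **The original guarantee is kept and sharpened.** A constrained estimator satisfies both the new bound and the old one. It also learns ratios of weights from occurrences of $S$ anywhere in a ballot (Corollary 1).
- **The depth can be chosen automatically** at no cost in the worst-case rate (Corollary 2). Choosing the depth was left as future work in [5].

## 2. BACKGROUND

Each node of a restricted Markov tree is a Luce choice model whose menus are generated by the other nodes. Finite-sample guarantees for Luce models and their extensions usually depend on the range of the weights and the connectivity of the menus [7, 13, 16]. Chierichetti et al. [3] allow arbitrary weights, but their learner selects its menus. Here the menus are not under the learner's control, and some weights may be almost unidentifiable.

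A second line of work bounds the Hellinger error of maximum likelihood by covering numbers [15], including for sequence models [6]. With a grid of log-weights, this approach gives an error of order $d\ln(Nm)/N$ for complete ballots. Such logarithms can be real. Chardon, Pathak and Zhivotovskiy [2] show that the worst-case log-likelihood ratio in logistic regression of dimension $d\ge3$ has order $d\ln(eN/d)+\ln(1/\alpha)$. We prove that for restricted Markov trees it is $O(d+\ln(1/\alpha))$.

Several of our tools are borrowed. Lemma 1(a) adapts the folded Fourier integral with which Isaev, McKay and Zhang bound the number of Eulerian orientations [9, Theorem 2.6]. Lemma 2 is a localized method of types [4]. Lemma 3 is a variant of known Hellinger chain rules [10, 11]. We also use an entropy averaging step related to correlation rounding [12], double-sample symmetrization [14], and the idea of exploiting error regions that shrink as data arrive [8].

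## 3. MODEL

### 3.1 Formal Description of the Model

Let $C$ be a set of $m$ candidates, and let $1\le k\le m-2$. A *context* is a sequence $S$ of at most $k$ distinct candidates. The context of a prefix is its last $k$ entries, or the whole prefix if it is shorter. Since candidates do not repeat, each context occurs at most once in a ranking.

A tree $\theta$ assigns to each context a vector $\theta_S$ of positive weights on $V_S=C\setminus S$. After a prefix with context $S$, the *menu* $A$ consists of the unranked members of $V_S$. The next candidate is drawn from $p_{\theta_S}(\cdot\mid A)$, where
$$p_w(a\mid A)=\frac{w_a}{\sum_{b\in A}w_b}\qquad(a\in A).$$
The resulting distribution over complete rankings is $P_\theta$.

A *ballot* is generated in the same way, except that before each step the voter may stop. The stopping probability is an arbitrary, unknown function of the prefix. We let $\gamma$ be a lower bound, over all rankings, on the probability of never stopping along that ranking. Complete ballots have $\gamma=1$.

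We will also use *pruned* trees, in which $V_S$ is a prescribed subset of $C\setminus S$ and an empty menu forces a stop. Trees are unpruned unless we say otherwise. Put $r_S=|V_S|$ and, for a set $\mathcal S$ of contexts, $d_{\mathcal S}=\sum_{S\in\mathcal S}\max(r_S-1,0)$. Over all contexts of an unpruned tree, this sum telescopes to
$$d=\frac{m!}{(m-k-1)!}-1.$$

Given ballots $B_1,\dots,B_N$, let $\ell_S(w)$ be the sum of $\ln p_w(a\mid A)$ over the choices made in context $S$. The log-likelihood of a tree $\theta'$ is $\ell(\theta')=\sum_S\ell_S(\theta'_S)$. Its supremum need not be attained, so we work with the *gap*
$$g_{\mathcal S}(\theta')=\sum_{S\in\mathcal S}\Big(\sup_w\ell_S(w)-\ell_S(\theta'_S)\Big).$$

We write $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Recall that total variation distance is at most $H$, and that $H^2\le \mathrm{KL}$. If a ballot $B$ makes a choice in context $S$ from menu $A$, put
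$$e_S(B,w)=H^2\big(p_{\theta_S}(\cdot\mid A),\,p_w(\cdot\mid A)\big)\in[0,2].$$
A ballot that makes no such choice is treated as choosing from a fixed one-element menu, so it contributes zero to both $e_S$ and $\ell_S$. The *prediction loss* on a fresh ballot is
$$L_{\mathcal S}(\theta')=\mathbb E\min\Big(1,\sum_{S\in\mathcal S}e_S(B,\theta'_S)\Big).$$
We drop the subscript when $\mathcal S$ contains every context. All constants are absolute, including those hidden by $O(\cdot)$.

### 3.2 Convergence Rates and Consistency

**THEOREM 1.** *There is a constant $K$ with the following property. Let $N$ ballots be drawn independently from a possibly pruned tree $\theta$, under any stopping rule as above. Fix a set $\mathcal S$ of contexts and $0<\alpha\le1/2$. With probability at least $1-\alpha$,*
$$g_{\mathcal S}(\theta)\le K\big(d_{\mathcal S}+\ln(1/\alpha)\big),\tag{1}$$
*and, simultaneously for all trees $\theta'$ on the same sets $V_S$,*
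$$N\,L_{\mathcal S}(\theta')\le K\big(d_{\mathcal S}+\ln(1/\alpha)+g_{\mathcal S}(\theta')\big).\tag{2}$$
*If the tree is unpruned and $\mathcal S$ contains every context, then on the same event*
$$\gamma N\,H^2(P_\theta,P_{\theta'})\le K\big(d+\ln(1/\alpha)+g(\theta')\big).\tag{3}$$

The argument starts with a single context and fixed menus, where the vector of choice counts is a sufficient statistic. One determinant controls both the number of plausible count vectors and the probability of each. It cancels when these are multiplied, which removes all dependence on the sample size and the weights. The contexts must then be combined, although they generate one another's menus. For (1), we do this by an entropy calculation on half of the sample. For (2), we approximate the contexts one at a time and retire each ballot once it has accumulated unit loss.

We need three lemmas. Let $p=(p_1,\dots,p_n)$ and $q=(q_1,\dots,q_n)$ be sequences of distributions on a set $V$ of size $r\ge2$, and put $h^2(p,q)=\sum_tH^2(p_t,q_t)$. Under $\Pr_q$, choices $Y_t\sim q_t$ are independent, and $W\in\mathbb Z^r$ counts how often each element is chosen. Define
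$$\mu=\sum_tp_t,\qquad M_p=I+\sum_t\big(\operatorname{diag}p_t-p_tp_t^{\top}\big),\qquad\Delta=\sqrt{\det M_p},$$
$$\|\xi\|=\max\{\langle u,\xi\rangle:\ \|u\|_\infty\le\tfrac12,\ u^\top M_pu\le r\}.$$

**LEMMA 1.** *Write $h^2=h^2(p,q)$.*

*(a) For every $v$, $\Pr_q(W=v)\le6^r(1+h^2/r)^{r/2}/\Delta$.*

*(b) For every $s$, $\Pr_q(\|W-\mu\|>s)\le\exp(5r+4h^2-s/2)$.*

*(c) For $s\ge r$, at most $(14s/r)^{2r}\Delta$ integer vectors $v$ satisfy $\|v-\mu\|\le s$.*

PROOF. Put $\delta_t(a)=(\sqrt{p_t(a)}-\sqrt{q_t(a)})^2$. Then $p_t\le2q_t+2\delta_t$ and $q_t\le2p_t+2\delta_t$.

(a) For $x\in[-\pi,\pi]^r$, let $z_a=|x_a|/\pi-1/2$. The distance on the circle between $x_a$ and $x_b$ is at least $\pi|z_a-z_b|$, so $1-\cos(x_a-x_b)\ge2(z_a-z_b)^2$. Hence
$$\Big|\sum_aq_t(a)e^{ix_a}\Big|^2=1-\sum_{a,b}q_t(a)q_t(b)\big(1-\cos(x_a-x_b)\big)\le e^{-4\operatorname{Var}_{q_t}(z)}.$$
Fourier inversion and $z^\top z\le r/4$ give
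$$\Pr_q(W=v)\le\int_{[-1/2,1/2]^r}e^{-2z^\top(M_q-I)z}\,dz\le\frac{(\pi e/2)^{r/2}}{\sqrt{\det M_q}}\le\frac{3^r}{\sqrt{\det M_q}}.$$

To compare determinants, note that for any vector $z$,
$$\operatorname{Var}_{p_t}(z)\le\sum_ap_t(a)(z_a-\langle q_t,z\rangle)^2\le2\operatorname{Var}_{q_t}(z)+2\sum_a\delta_t(a)\langle\mathbf 1_a-q_t,z\rangle^2.$$
Thus $M_p\preceq2(M_q+E)$ for some $E\succeq0$ of trace at most $2h^2$. Since $M_q\succeq I$, the inequality of arithmetic and geometric means yields $\det M_p\le2^r(1+2h^2/r)^r\det M_q$. This proves (a).

(b) Fix $u$ in the convex body that defines the norm, and let $x_{ta}=u_a-\langle p_t,u\rangle\in[-1,1]$. Summing over $t$ and $a$, we have $\sum px=0$ and $\sum px^2\le r$. Therefore $\sum qx^2\le2r+2h^2$, and
$$\sum qx=\sum\delta x+2\sum(\sqrt q-\sqrt p)\sqrt p\,x\le h^2+2h\sqrt r\le r+2h^2.$$
As $e^x\le1+x+x^2$ on $[-1,1]$, we obtain $\mathbb E_qe^{\langle u,W-\mu\rangle}\le e^{3r+4h^2}$. The body has a $1/2$-net of size at most $5^r$ in its own norm, and $\|\xi\|$ is at most twice the maximum of $\langle u,\xi\rangle$ over this net. Markov's inequality and a union bound give (b).

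(c) Write $|\xi|_*^2=\xi^\top M_p^{-1}\xi\le\xi^\top\xi$. The support function of the intersection of the cube and the ellipsoid is the infimal convolution of their support functions. So $v-\mu=\xi_1+\xi_2$ with $\|\xi_1\|_1\le2s$ and $|\xi_2|_*\le s/\sqrt r$.

Round $\xi_1$ toward zero to an integer vector $z$. There are at most $2^r\binom{\lfloor2s\rfloor+r}{r}\le(17s/r)^r$ possibilities for $z$. The unit cube centered at $v-z$ lies within $|\cdot|_*$-distance $s/\sqrt r+\frac32\sqrt r\le\frac52s/\sqrt r$ of $\mu$. The Euclidean unit ball has volume at most $(2\pi e/r)^{r/2}$, so there are at most $(11s/r)^r\Delta$ possibilities for $v-z$. Multiplying the two counts proves (c). □

Now fix nonempty menus $A_1,\dots,A_n\subseteq V$. We identify a weight vector $w$ with the sequence $(p_w(\cdot\mid A_t))_t$. In the next lemma, $\ell(w)$ and $g(w)$ denote its log-likelihood and gap on choices $Y_t\in A_t$.

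**LEMMA 2.** *There is a constant $K_0\ge1$ such that, for all menus and all $w$:*

*(a) For all choices and all $w'$, $h^2(w,w')\le2g(w)+2g(w')$.*

*(b) If the choices are drawn independently according to $w$, then $\mathbb Ee^{g(w)/8}\le e^{K_0r}$.*

*(c) For each integer $j\ge1$ there is a set of at most $(K_0j)^{3r}$ weight vectors such that every $w'$ with $h^2(w,w')\le jr$ has $h^2(w',w'')\le(j/200+K_0)r$ for some $w''$ in the set.*

PROOF. (a) Let $u_\eta$ maximize $\ell(e^u)-\eta\, u^\top u/2$. Since $\ell\le0$, the quantity $\eta\, u_\eta^\top u_\eta$ stays bounded as $\eta\downarrow0$. The first-order condition then gives
$$W-\sum_tp_{\exp(u_\eta)}(\cdot\mid A_t)=\eta u_\eta\to0.$$
Along a subsequence, the fitted distributions converge to some $q$ with $\sum_tq_t=W$. For every $w'$ this identity implies
$$\ell(w')=\sum_t\sum_{a\in A_t}q_t(a)\ln p_{w'}(a\mid A_t).$$
The right side is at most $\sum q\ln q$, and this value is approached along the subsequence. Hence
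$$g(w')=\sum_t\mathrm{KL}\big(q_t\,\|\,p_{w'}(\cdot\mid A_t)\big)\ge h^2(q,w').$$
The triangle inequality for $h$ proves (a).

(b) We use Lemma 1 with $p$ given by $w$. The likelihood depends on the choices only through $W$, so $g(w)$ is a function $Z(W)$. Fix an attainable $v$, and construct $q$ from it as in (a). For every $w'$,
$$\Pr_{w'}(W=v)=e^{\ell(w')-\ell(w)}\Pr_w(W=v).$$
In the limit, $\Pr_q(W=v)=e^{Z(v)}\Pr_w(W=v)$. Lemma 1(a), together with $h^2(w,q)\le Z(v)$ and $1+x\le e^x$, now gives
$$\Pr_w(W=v)\le6^re^{-Z(v)/2}/\Delta.$$
By Lemma 1(b), applied with $q=p$, and Lemma 1(c), for $s\ge r$ we have
$$\Pr_w(Z\ge s)\le\big(e^{5r}+6^r(14s/r)^{2r}\big)e^{-s/2}.$$
This is at most $e^{-s/4}$ once $s/r$ exceeds a constant. Integrating proves (b).

(c) Put $\Gamma=6^r(1+j)^{r/2}(280j)^{2r}$. There is a constant $j_0$ such that $(2\Gamma+1)e^{-jr/400}\le1/4$ whenever $j\ge j_0$. For $j<j_0$, the set $\{w\}$ suffices if $K_0\ge j_0$.

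Let $j\ge j_0$. Suppose that the ball contains $\lfloor2\Gamma\rfloor+1$ vectors $w_i$ whose pairwise squared distances exceed $jr/200$. Markov's inequality for the square root of the likelihood ratio gives, for $l\ne i$,
$$\Pr_{w_i}\big(\ell(w_l)\ge\ell(w_i)\big)\le e^{-h^2(w_i,w_l)/2}\le e^{-jr/400}.$$
Let $\Omega_i$ consist of the count vectors $v$ with $\|v-\mu\|\le20jr$ at which $w_i$ has strictly greater likelihood than every other $w_l$. By the last display and Lemma 1(b),
$$\Pr_{w_i}(W\in\Omega_i)\ge1-\tfrac14-e^{-jr}\ge\tfrac12.$$
The $\Omega_i$ are disjoint, so by Lemma 1(a) and (c) these probabilities sum to at most $\Gamma$. This is a contradiction. A maximal separated set therefore has at most $2\Gamma\le(K_0j)^{3r}$ members for large enough $K_0$, and it covers the ball. □

**LEMMA 3.** *For unpruned trees, $\gamma H^2(P_\theta,P_{\theta'})\le35L(\theta')$.*

PROOF. Draw a complete ranking from $P_\theta$. Let $e_j$ be the squared Hellinger distance between the two next-candidate distributions at step $j$. Put $F=\min(1,\sum_je_j)$, so that $\gamma\,\mathbb EF\le L(\theta')$.

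Let $\Lambda_j$ be the likelihood ratio of $\theta'$ to $\theta$ on the first $j$ entries. Let $\tau$ be the first $j$ at which $\Lambda_j\ge4$ or $e_1+\dots+e_j\ge1$. Write $E$ for the event that such a $j$ exists, and set $\tau=m$ otherwise. The conditional mean of $\sqrt{\Lambda_j}$ given the past is $\sqrt{\Lambda_{j-1}}(1-e_j/2)$, and $\sum_{j\le\tau}e_j\le3F$. Thus
$$\mathbb E(\sqrt{\Lambda_\tau}-1)^2=2-2\,\mathbb E\sqrt{\Lambda_\tau}=\mathbb E\sum_{j\le\tau}\sqrt{\Lambda_{j-1}}\,e_j\le6\,\mathbb EF.$$
By optional stopping,
$$H^2(P_\theta,P_{\theta'})\le\mathbb E\big[(\sqrt{\Lambda_\tau}-1)^2\mathbf 1_{E^c}+(1+\Lambda_\tau)\mathbf 1_E\big].$$
On $E$, either $\Lambda_\tau\ge4$ and so $1+\Lambda_\tau\le5(\sqrt{\Lambda_\tau}-1)^2$, or else $1+\Lambda_\tau\le5=5F$. The right side is therefore at most $35\,\mathbb EF$. □

PROOF OF THEOREM 1. Contexts with $r_S\le1$ contribute nothing, so we remove them from $\mathcal S$ and assume that some context remains. Let $R=\sum_{S\in\mathcal S}r_S\le2d_{\mathcal S}$.

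*Inequality (1).* Let $P$ be the law of one ballot, and let $Z_n$ be $g_{\mathcal S}(\theta)$ computed from the first $n$ ballots. Fix $s$ with $\beta=\Pr(Z_N>s)>0$. Let $Q$ be the law of the sample conditioned on this event. It is exchangeable. Put
$$\kappa_j=\mathbb E_Q\,\mathrm{KL}\big(Q(B_j\in\cdot\mid B_1,\dots,B_{j-1})\,\|\,P\big).$$
The chain rule gives $\sum_{j\le N}\kappa_j=\ln(1/\beta)$. By convexity and exchangeability, the $\kappa_j$ are nondecreasing. For $1\le n\le\lceil N/2\rceil$ it follows that
$$n\kappa_n\le(N-n+1)\kappa_n\le\ln(1/\beta).\tag{4}$$

Fix such an $n$ and a context $S$. Let $\mathbf A=(A_i)_{i\le n}$ and $(Y_i)_{i\le n}$ be the menus and choices in this context, and let $Z_{n,S}$ be its contribution to $Z_n$. Conditionally on $\mathbf A$, we apply the variational inequality $\mathbb E_\nu X\le\ln\mathbb E_{\nu'}e^X+\mathrm{KL}(\nu\|\nu')$, taking $\nu'=\bigotimes_ip_{\theta_S}(\cdot\mid A_i)$. Lemma 2(b) and the chain rule give
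$$\tfrac18\mathbb E_QZ_{n,S}\le K_0r_S+\sum_{i\le n}\mathbb E_Q\,\mathrm{KL}\big(Q(Y_i\in\cdot\mid\mathbf A,Y_{<i})\,\|\,p_{\theta_S}(\cdot\mid A_i)\big).$$

In term $i$, condition instead on the other $n-1$ ballots and on the prefix after which ballot $i$ chooses in context $S$. Use a null symbol for the prefix if there is no such choice. These data determine $\mathbf A$ and $Y_{<i}$, so by convexity the term can only increase.

Let $\nu$ be the conditional law of $B_i$ given the other $n-1$ ballots. Given those ballots, the enlarged term equals
$$\sum_x\nu(\text{the ballot continues after }x)\;\mathrm{KL}\big(\nu(\text{next}\mid x,\text{continues})\,\|\,P(\text{next}\mid x,\text{continues})\big),$$
where $x$ ranges over the prefixes with context $S$. As $S$ varies, these are distinct nonnegative terms in the chain rule for $\mathrm{KL}(\nu\|P)$, whose expectation is $\kappa_n$. Summing over $S$ and $i$, and using (4), we get
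$$\mathbb E_QZ_n\le8\big(K_0R+\ln(1/\beta)\big).$$
Finally, $Z_N$ is at most the sum of the gaps computed on the two halves of the sample. Hence $s<\mathbb E_QZ_N\le16(K_0R+\ln(1/\beta))$. This gives (1) with failure probability at most $\alpha/2$.

*Inequality (2).* Let $T(\theta')=\sum_{i\le N}\sum_{S\in\mathcal S}e_S(B_i,\theta'_S)$, and fix $s\ge4000K_0R$. Call the sample *bad* if some $\theta'$ satisfies $NL_{\mathcal S}(\theta')>\max(s,800T(\theta'))$.

Draw $N$ further ballots, and let $\Phi(\theta')$ be the sum over them of $\min(1,\sum_{S\in\mathcal S}e_S(B,\theta'_S))$. For fixed $\theta'$, this sum has mean $NL_{\mathcal S}(\theta')$ and variance at most its mean. By Chebyshev's inequality, $\Pr(\text{bad})$ is at most twice the probability that some $\theta'$ satisfies
$$\Phi(\theta')\ge s/2\qquad\text{and}\qquad T(\theta')\le\Phi(\theta')/400.\tag{5}$$
We may generate the two samples by drawing $N$ pairs of ballots, and then tossing a fair coin for each pair to decide which member joins the first sample. Condition on the pairs.

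Encode each $\theta'$ as follows, without reference to the coins. Initially all $2N$ ballots are active and have $f_i=0$. Visit the contexts of $\mathcal S$ in a fixed order, and at context $S$ do the following.

1. Let $\sigma_S=h^2(\theta_S,\theta'_S)$, computed on the menus of the active ballots, and put $j_S=\lfloor\sigma_S/r_S\rfloor+1$.
2. Choose an approximation $w_S$ to $\theta'_S$ from the set of Lemma 2(c), fixed in advance for these menus, center $\theta_S$, and $j=j_S$.
3. Add $e_S(B_i,w_S)$ to $f_i$ for each active ballot. Then retire every ballot with $f_i\ge1$.

The *record* $(j_S,w_S)_S$ determines all the active sets and all the values $f_i\in[0,3]$. At most $\prod_S(K_0j_S)^{3r_S}$ records share a given sequence $(j_S)$. Put $\sigma=\sum_Sj_Sr_S$.

Let $f'_i$ be the sum of $e_S(B_i,\theta'_S)$ over the contexts at which ballot $i$ was active. Then $\sigma-R\le\sum_if'_i\le\sigma$. For any set $I$ of ballots, the Euclidean triangle inequality gives
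$$\Big|\sqrt{\textstyle\sum_If_i}-\sqrt{\textstyle\sum_If'_i}\Big|^2\le\sigma/200+K_0R.\tag{6}$$
A retired ballot has $f_i\ge1$, and for any other ballot $f'_i$ is its entire loss. Therefore
$$\Phi(\theta')\le\sum_i(f_i+f'_i)\le3.01\sigma+2K_0R.$$

Suppose that (5) holds. The last display forces $\sigma\ge s/10\ge400K_0R$. Consequently $\Phi(\theta')\le4\sigma$ and $T(\theta')\le\sigma/100$, and the right side of (6) is at most $\sigma/100$. Applying (6) to all ballots, and then to the first sample, shows that
$$\sum_{\text{all}}f_i\ge\sigma/2,\qquad\sum_{\text{first sample}}f_i\le\sigma/25.$$

Fix a record that satisfies the first inequality. Over the coins, the second sum has independent terms in $[0,3]$ and mean at least $\sigma/4$. By the Chernoff bound, the second inequality has probability at most $e^{-\sigma/96}$. A union bound over the records with $\sigma\ge s/10$ gives
$$\Pr(\text{bad})\le2e^{-s/1920}\prod_S\sum_{j\ge1}\big((K_0j)^3e^{-j/192}\big)^{r_S}\le2e^{-s/1920+O(R)}.$$
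This is at most $\alpha/2$ for some $s=O(R+\ln(1/\alpha))$. Lemma 2(a) gives $T(\theta')\le2g_{\mathcal S}(\theta)+2g_{\mathcal S}(\theta')$, so (2) holds whenever (1) holds and the sample is not bad.

Inequality (3) follows from Lemma 3 after enlarging $K$. □

To see the improvement at a single node, take $\mathcal S=\{S\}$ and any estimate with $g_{\{S\}}=O(1)$. Suppose a ballot makes a choice in context $S$ with probability $\pi_S$. Then $O((m+\ln(1/\alpha))/(\pi_S\epsilon^2))$ ballots give average squared Hellinger error $\epsilon^2$ on those choices. Here $\pi_S$ counts occurrences at every position, and it takes the place of the product of prefix probabilities in [5].

An estimate with $g\le2d$ can be computed in time polynomial in $N$ and $m$. At most $Nm$ contexts occur in the data, and the others can be left uniform. Given any log-weights for one context, sort them and shorten to $\ln(Nm)$ every consecutive difference that exceeds this value. For a choice $y$ from menu $A$, each term of $\sum_{b\in A}w_b/w_y$ either does not increase or ends at most $1/(Nm)$. So $\ell_S$ falls by at most 1 in total. It therefore suffices to maximize a concave function of the log-weights over $[0,m\ln(Nm)]^{r_S}$ to additive accuracy 1, which the ellipsoid method does. The same applies to pruned trees.

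#### 3.2.1 Rates Determined by the Observed Ballots

The count $d$ grows exponentially with $k$, but an electorate may use few of the possible sequences. For each context reached in the data, let $b_S$ be the number of its distinct observed successors, counting the end of a ballot as one possible successor. The number of *branchings* is $D=\sum_S(b_S-1)$, summed over these contexts. It always satisfies $D\le2d$.

**THEOREM 2.** *There is an algorithm, running in time polynomial in $N$ and $m$, with the following guarantee. Given $k$ and $N\ge2$ independent ballots from any tree $\theta$ of order $k$, under any stopping rule with $\gamma>0$, it returns a tree $\hat\theta$. For each $0<\alpha\le1/2$, with probability at least $1-\alpha$,*
$$H^2(P_\theta,P_{\hat\theta})=O\Big(\frac{D+\ln(1/\alpha)}{\gamma N}\Big).$$

The idea is to treat an unfamiliar choice as the end of the ballot. By Luce's axiom, what remains is an exact sample from a pruned tree.

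PROOF. Let $V_S^\circ$ be the set of candidates chosen in context $S$ by the first $n=\lfloor N/2\rfloor$ ballots. Cut each remaining ballot just before its first choice outside these sets. Fit a pruned tree to the cut ballots, with gap at most 2 per context. Give every omitted candidate $1/(Nm^2)$ times the smallest fitted weight in its context, and use uniform weights if $V_S^\circ$ is empty. This defines $\hat\theta$.

Let $U_i$ be the probability, given the first $i$ ballots, that a fresh ballot contains a context–candidate pair absent from all of them. Let $I_i$ indicate that ballot $i$ contains a pair absent from its predecessors. For $i\ge2$, the first such pair has a context that was reached earlier, so it adds a branching. Thus $\sum_{i\le n}I_i\le D+1$.

The conditional mean of $e^{-I_i}$ given the earlier ballots is at most $e^{-U_{i-1}/2}$. Hence $\mathbb E\exp\sum_{i\le n}(U_{i-1}/2-I_i)\le1$. The $U_i$ are nonincreasing, so with probability at least $1-\alpha/2$,
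$$nU_n\le2\big(D+1+\ln(2/\alpha)\big).\tag{7}$$

Condition on the first $n$ ballots. A choice from $A$, conditioned to lie in $V_S^\circ$, has law $p_{\theta_S}(\cdot\mid A\cap V_S^\circ)$. The cut ballots therefore come from the restriction of $\theta$ to the sets $V_S^\circ$, under a stopping rule that depends only on the prefix. This pruned tree has at most $D$ free parameters. By (2), with probability at least $1-\alpha/2$, the prediction loss $L^\circ$ of the fit in the pruned model is $O((D+\ln(1/\alpha))/N)$.

A fresh ballot is cut with probability $U_n$. If it is not cut, compare the true and fitted choice distributions at each step through their restrictions to $V_S^\circ$. Conditioning a distribution on a set of mass $1-u$ moves it by at most $2u$ in $H^2$. The loss at the step is thus at most
$$3\big(2u+e^\circ+2/(Nm)\big),$$
where $e^\circ$ is the loss in the pruned model and $u$ is the true probability of choosing outside $V_S^\circ$. The expected sum of $u$ over the steps up to and including the first cut equals $U_n$. Hence
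$$L(\hat\theta)\le7U_n+3L^\circ+6/N.$$
Now apply (7) and Lemma 3. □

For example, suppose the observed ballots place each ranked candidate within $b$ positions of a common reference order. Then $D\le m(2b+1)^{k+1}$. For fixed $b$ and $k$ this is linear in $m$, whereas $d$ has order $m^{k+1}$.

#### 3.2.2 Consistency of Individual Parameters

Because (3) holds for all $\theta'$ at once, we can impose further requirements on the estimate without losing it. Normalize each true $\theta_S$ to sum to one. Estimated weights need not be normalized, since scaling does not affect the tree. We consider two kinds of *target*.

- An *absolute target* is $x(\theta)=\theta_{S,c}$. A ballot is a trial if it begins with $S$ and continues. It is a success if $c$ comes next.
- A *relative target* is $x(\theta)=\theta_{S,c}/(\theta_{S,c}+\theta_{S,b})$, with $b\ne c$. A ballot is a trial if, at any position, it chooses $b$ or $c$ in context $S$ with both on the menu. It is a success if it chooses $c$.

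Let $\pi_x$ be the probability that a ballot is a success. Let $n_x$ and $X_x$ count the observed trials and successes. For a fixed nonempty set $J$ of targets, put $t=\ln(6|J|/\alpha)$. Let $\hat\theta$ maximize $\ell(\theta')$ to within 1, subject to
$$\big|\sqrt{n_x\,x(\theta')}-\sqrt{X_x}\big|\le\sqrt t\qquad(x\in J).$$
These constraints are linear in the log-weights. If they are infeasible, $\hat\theta$ is arbitrary.

**COROLLARY 1.** *In the unpruned setting of Theorem 1, fix $0<\epsilon\le1$. With probability at least $1-\alpha$, we have $\gamma NH^2(P_\theta,P_{\hat\theta})=O(d+\ln(1/\alpha))$, and*
$$|x(\hat\theta)-x(\theta)|\le\epsilon\,x(\theta)\quad\text{for every }x\in J\text{ with }N\ge\frac{72\,t}{\epsilon^2\pi_x}.$$

PROOF. Given $n_x$, the count $X_x$ is binomial with success probability $x(\theta)$. The Chernoff bound and $\mathrm{KL}\ge H^2$ show that $\theta$ violates the constraint for $x$ with probability at most $2e^{-t}$. For a target meeting the sample size condition, $n_x\ge N\pi_x/(2x(\theta))$ except with probability $e^{-t}$. These failure probabilities total at most $\alpha/2$.

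Outside these events, $\theta$ and $\hat\theta$ are both feasible. For each target meeting the condition,
$$\big|\sqrt{x(\hat\theta)}-\sqrt{x(\theta)}\big|\le2\sqrt{t/n_x}\le\tfrac\epsilon3\sqrt{x(\theta)},$$
which gives the relative error bound. Feasibility also gives $g(\hat\theta)\le g(\theta)+1$. Inequalities (1) and (3), used at level $\alpha/2$, finish the proof. □

Absolute targets recover the guarantee of [5]. Relative targets improve on it, because their $\pi_x$ is never smaller and counts all positions. For a uniform tree with complete ballots and $|S|=k$, an absolute target has $\pi_x=1/(d+1)$. A relative target has
$$\pi_x=\frac1{d+1}\sum_{j=1}^{m-k}\frac{m-k-j}{m-k-1}=\frac{m-k}{2(d+1)},$$
where term $j$ is the chance that $b$ is still unranked when $S,c$ starts at position $j$. For $\epsilon<1$, the relative targets of a context determine its normalized weights to within a factor $(1+\epsilon)/(1-\epsilon)$. In this example, the bound for learning all the leaves improves by a factor of order $m-k$.

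#### 3.2.3 Choosing the Depth

Write $d_j$ for the value of $d$ at order $j$, and put $\lambda=2K+1$. Let $\hat\theta$, of order $\hat\jmath$, maximize $\ell(\theta')-\lambda d_j$ to within 1, over all orders $1\le j\le m-2$ and all trees $\theta'$ of order $j$.

**COROLLARY 2.** *In the unpruned setting of Theorem 1, with the true order $k$ unknown, $\gamma NH^2(P_\theta,P_{\hat\theta})=O(d_k+\ln(1/\alpha))$ with probability at least $1-\alpha$.*

PROOF. A tree can be represented at any larger order. Apply Theorem 1 at every order $j\ge k$ with failure probability $\alpha e^{-j}$, noting that $j\le d_j$. If $\hat\jmath\le k$, the gap of $\hat\theta$ at order $k$ is at most $\lambda d_k+1$, and (3) applies. If $\hat\jmath>k$, then (1) gives
$$\lambda(d_{\hat\jmath}-d_k)\le\ell(\hat\theta)-\ell(\theta)+1\le K\big(2d_{\hat\jmath}+\ln(1/\alpha)\big)+1.$$
So $d_{\hat\jmath}=O(d_k+\ln(1/\alpha))$. The gap of $\hat\theta$ at order $\hat\jmath$ is at most 1, and (3) applies at that order. □

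## 4. EVALUATION

Our evaluation is analytical. We compare the results first with the best possible estimator, and then with the counting estimators of [5].

**THEOREM 3.** *Let $1\le k\le m-2$ and $0<\gamma\le1$, and let $\epsilon,\alpha>0$ be below a sufficiently small constant. Suppose each ballot is complete with probability $\gamma$ and empty otherwise. Any estimator that, for every tree $\theta$ of order $k$, is within total variation distance $\epsilon$ of $P_\theta$ with probability at least $1-\alpha$ needs*
$$N=\Omega\Big(\frac{d+\ln(1/\alpha)}{\gamma\epsilon^2}\Big).$$

Counting parameters does not prove this, since later positions carry information about the parameters used at earlier ones. We construct trees in which that information vanishes.

PROOF. Split $C$ into sets $C_1,C_2$ whose sizes differ by at most one. Number the candidates $1,\dots,m$ with $C_1$ first. Call a sequence of $k+1$ distinct candidates a *seed* if its last two entries lie in $C_2$ and $C_1$, respectively. The number of seeds is
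$$M=(d+1)\frac{|C_1||C_2|}{m(m-1)}\ge\max\Big(2,\frac{d+1}4\Big).$$

Let $\nu$ be any distribution on seeds. If a context $S$ is a prefix of a seed with positive $\nu$-probability, give each candidate $c$ the weight $\nu(c\text{ is next}\mid S)$. Set all other weights to zero. Then replace every zero weight of a candidate $c$ by $\eta^c$, and let $\eta\downarrow0$.

In the limit, the first $k+1$ entries have law $\nu$. A context of length $k$ that ends in $C_1$ has only replaced weights, so the ranking next exhausts $C_1$ in increasing order. In every context of length $k$, all weights on $C_2$ are replaced weights. The ranking therefore finishes with the rest of $C_2$ in increasing order. Thus the limiting ranking is a fixed injective function of its seed.

For fixed $N$, the estimator's guarantee passes to this limit, with $2\epsilon$ in place of $\epsilon$. With probability at least $1/2$, at most $2\gamma N$ ballots are nonempty. Simulating the sample conditionally on this event lets us learn $\nu$ from $\lfloor2\gamma N\rfloor$ draws, with error $O(\epsilon)$ and failure probability at most $2\alpha$. Learning an arbitrary distribution on $M\ge2$ points in total variation, to this accuracy and confidence, requires $\Omega((M+\ln(1/\alpha))/\epsilon^2)$ draws [1]. □

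Neither counting estimator of [5] has a guarantee like Theorem 1. The one analyzed there uses only the first $k+1$ positions. Take $m=4$ and $k=1$, and let rankings begin with $1,2$ with probability $1-\eta$. The order of the last two candidates is then usually decided by $\theta_{2,3}/\theta_{2,4}$. With probability at least $1-N\eta$, no ranking begins with 2, and the estimator has no information about this ratio. So no sample size suffices for all trees.

The estimator implemented in [5] counts sliding windows without accounting for the menus, and it need not be consistent. Take $m=3$ and $k=1$, with first-choice probabilities $(1/4,1/4,1/2)$ and all other weights $1/2$. The window $1,2$ occurs with probability $3/8$, and the window $1,3$ with probability $1/4$. The estimate of $\theta_{1,2}=1/2$ therefore converges to $3/5$.

## 5. CONCLUSION AND FUTURE WORK

We have shown that maximum likelihood, with renormalization included in training, learns a restricted Markov tree with arbitrary positive weights at the optimal worst-case rate and in polynomial time. Variants replace the parameter count by the observed branchings, control individual parameters, or select the depth.

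The results assume that the model is correct, that ballots are independent top orders, and that stopping depends only on the prefix. The constants are large and we have not optimized them. It remains open how far the guarantees extend to misspecified models, or to contiguous fragments whose preceding candidates are not observed.
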